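# The triangle inequality for quasi-hemivariational equilibrium problems: rigidity, nonlinear examples and a sharp logarithmic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Ekeland variational principle for equilibrium problems, in its form based on the triangle inequality, applies to the two bifunctions that Alleche and Rădulescu associate with a quasi-hemivariational inequality. On a whole Banach space, the triangle inequality forces the first bifunction to be the increment of a quadratic form plus a sublinear function of the displacement, and the second to be translation invariant. On the unit ball of a separable Hilbert space we construct nonlinear examples. There, the least width of a multivalued enlargement of an operator whose first bifunction satisfies the triangle inequality is comparable, with universal constants, to the symmetry defect of the operator. Among operators at distance at least one from the symmetric affine maps, the infimum of this width has exact order $1/\log n$ in dimension $n$ and is zero in infinite dimension.

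*Keywords:* Equilibrium problem; Quasi-hemivariational inequality; Ekeland variational principle; Triangle inequality; Kalton–Peck map

## 1. Introduction

Ekeland's principle [1] produces approximate minimizers without compactness or convexity. It is therefore a natural tool for the equilibrium problem, which asks for a point $u^*$ of a set $K$ such that

$$\Phi(u^*,v)\ge 0\quad\text{for all }v\in K. \tag{EP}$$

The versions of the principle due to Oettli and Théra [2] and to Bianchi, Kassay and Pini [3] require the triangle inequality

$$\Phi(u,w)\le \Phi(u,v)+\Phi(v,w)\quad\text{for all }u,v,w\in K. \tag{TI}$$

Alleche and Rădulescu [4] developed this approach in Banach spaces. In their last section they considered two bifunctions, $\Phi_1$ and $\Phi_2$, attached to a quasi-hemivariational inequality, and left open when either of them satisfies (TI).

Later work weakened the hypothesis, notably to cyclic antimonotonicity; see Castellani and Giuli [5] and also [6–8]. A familiar reason for doing so is that, for a single-valued operator $N$ on an open convex set, $\langle N(u),v-u\rangle$ satisfies (TI) only if $N$ is constant. That observation does not settle the question of [4]. The bifunction $\Phi_1$ evaluates multivalued operators at both $u$ and $v$, and it does satisfy (TI) in nonconstant cases. To our knowledge, these cases have not been described.

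In this paper, we first answer the question as it was posed, on the whole space. The bifunction $\Phi_1$ satisfies (TI) exactly when

$$\Phi_1(u,v)=\tfrac12\langle Lv,v\rangle-\tfrac12\langle Lu,u\rangle+\sup_{\xi\in C}\langle \xi,v-u\rangle,$$

where $L$ is bounded, linear and symmetric and $C$ is a fixed convex weak* compact set. The equilibrium problem then reduces to a linear inclusion. No regularity in $u$ or $v$ is assumed. This is an inequality counterpart of the mean value characterizations of quadratic polynomials in [9,10].

We then turn to the unit ball $B$ of a separable Hilbert space, where the answer is different. Given an arbitrary $N:B\to E$, let $\rho(N)$ be the least width of a quasi-hemivariational inequality that encloses $N$ and whose bifunction $\Phi_1$ satisfies (TI) on $B$. Our main result is

$$\tfrac1{16}\,\sigma(N)\le\rho(N)\le 32\,\sigma(N),\qquad \sigma(N)=\sup_{u,v\in B}\big|\langle N(u)-N(0),v\rangle-\langle N(v)-N(0),u\rangle\big|.$$

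The upper estimate is a construction in which (TI) holds exactly, with no error term.

Finally, we determine the cost of nonlinearity. In Euclidean dimension $n$, an operator at distance one from the symmetric affine maps needs width at least $c/\log n$, and this order is attained. In infinite dimension there is no positive lower bound.

Several tools are borrowed. The convex hull of a graph used in Section 4 comes from the theory of twisted Hilbert spaces [11,12], and the example in Section 5 is a map of Kalton–Peck type. The logarithmic estimate for nearly linear maps is essentially known [11,13–15]. Lemma 2.2 belongs to strongly convex analysis [16], and Lemma 2.3 follows the Baire category method of Borwein, Moors and Wang [17]. We include proofs of the forms we need. The new results are the classification, the two-sided estimate for $\rho$, and the resulting sharp bound under (TI).

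## 2. Notations and preliminaries

Let $E$ be a real Banach space with a continuous injection $i$ into $L^p(\Omega;\mathbb R^m)$, where $\Omega$ is a bounded domain and $1<p<\infty$. We write $B$ and $B^*$ for the closed unit balls of $E$ and $E^*$, and $s(C,d)=\sup_{\xi\in C}\langle\xi,d\rangle$ for the support function of $C\subset E^*$. Hilbert spaces are identified with their duals.

The *data* of a quasi-hemivariational inequality are a mapping $A:E\rightrightarrows E^*$ with nonempty bounded values, an operator $F:E\to E^*$, a function $h:E\to[0,\infty)$, and a locally Lipschitz functional $J$ on $L^p(\Omega;\mathbb R^m)$. The problem is to find $u\in E$ and $z\in A(u)$ such that

$$\langle z,v\rangle+h(u)J^0(iu;iv)-\langle Fu,v\rangle\ge0\quad\text{for all }v\in E. \tag{QHVI}$$

Here $J^0$ is the Clarke directional derivative. It is jointly upper semicontinuous, and $J^0(x;\cdot)$ is the support function of the nonempty convex weak* compact set $\partial J(x)$; see [18, Section 2.1]. Put

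$$T(u)=h(u)\,i^*\partial J(iu)-Fu,\qquad M(u)=A(u)+T(u).$$

Then (QHVI) is the inclusion $0\in M(u)$, and the two bifunctions of [4] are

$$\Phi_1(u,v)=\inf_{z\in A(v)}\langle z,v-u\rangle+s(T(u),v-u),\qquad \Phi_2(u,v)=s(M(u),v-u).$$

Let $N:B\to E^*$. We call the data an *$\varepsilon$-enclosure* of $N$ if

$$N(u)\in M(u)\subset N(u)+\varepsilon B^*\quad\text{for all }u\in B.$$

In particular, if $\operatorname{diam}M(u)\le\varepsilon$ on $B$, the data are an $\varepsilon$-enclosure of every selection of $M$. We use three quantities with values in $[0,\infty]$:

- $\rho(N)$ is the infimum of those $\varepsilon$ for which $N$ has an $\varepsilon$-enclosure such that $\Phi_1$ satisfies (TI) on $B$;
- $\sigma(N)$ is the symmetry defect defined in the introduction;
- $\nu(N)=\inf\sup_{u\in B}\|N(u)-c-Lu\|$, the infimum being over $c\in E^*$ and bounded symmetric linear $L:E\to E^*$.

We recall the variational principle in question; see [2] and [4, Theorem 2.2].

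**Theorem 2.1.** *Let $(K,d)$ be a nonempty complete metric space. Suppose that $\Phi:K\times K\to\mathbb R$ vanishes on the diagonal, satisfies (TI), and is bounded below and lower semicontinuous in its second variable. Then for every $\varepsilon>0$ there is $u^*\in K$ with $\Phi(u^*,v)+\varepsilon d(u^*,v)\ge0$ for all $v\in K$.*

The next lemma will provide the mapping $A$ in our construction.

**Lemma 2.2.** *Let $S\ne\emptyset$ be the intersection of a nonempty family of closed balls of radius $R>0$ in a Hilbert space. Then there is a nonempty bounded closed convex set $W$ such that $s(W,d)=R\|d\|-s(S,d)$ for all $d$.*

**Proof.** For a unit vector $d$, let $\zeta_d$ maximize $\langle\cdot,d\rangle$ on $S$. Take $\zeta\in S$ and $0<\lambda<1$, and put $\tau=\lambda(1-\lambda)\|\zeta-\zeta_d\|^2/(2R)$, so that $\tau\le R$. For the center $\xi$ of any of the balls,

$$\|(1-\lambda)\zeta_d+\lambda\zeta-\xi\|^2\le R^2-2R\tau\le(R-\tau)^2.$$

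Hence $(1-\lambda)\zeta_d+\lambda\zeta+\tau d\in S$, and so $\lambda\langle\zeta-\zeta_d,d\rangle+\tau\le0$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\|\zeta-\zeta_d+Rd\|\le R$. Therefore

$$R\|e\|-s(S,e)\ge\langle Rd-\zeta_d,e\rangle\quad\text{for every }e,$$

with equality at $e=d$. Take for $W$ the closed convex hull of the points $Rd-\zeta_d$. □

The following lemma will provide the functional $J$.

**Lemma 2.3.** *Let $E$ be a separable Banach space and $q:E\times E\to\mathbb R$. Assume that:*

1. *$q(x,\cdot)$ is sublinear and $c_1\|d\|\le q(x,d)\le c_2\|d\|$, with constants $c_1,c_2>0$;*
2. *for every $x$, $\sup_{d\in B}|q(y,d)-q(x,d)|\to0$ as $y\to x$.*

*Then there is a Lipschitz function $J:E\to\mathbb R$ with $J^0(x;d)=q(x,d)$ for all $x,d$.*

**Proof.** Let $\ell(x,y)$ be the infimum of $\int q(\gamma,\gamma')$ over polygonal paths $\gamma$ from $x$ to $y$. Then $\ell$ satisfies (TI) and $0\le\ell(x,y)\le c_2\|y-x\|$. In computing $\ell(x,x+td)$, only paths of length at most $c_2t\|d\|/c_1$ matter. By (2) and sublinearity, it follows that

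$$\ell(x,x+td)/t\to q(x,d)\quad\text{as }t\downarrow0. \tag{2.1}$$

Let $\mathcal X$ be the set of functions $J$ with $J(y)-J(x)\le\ell(x,y)$ for all $x,y$. It is nonempty, stable under pairwise minima, and complete for the metric $\min\{1,\sup|J-J'|\}$. Its elements are Lipschitz, and comparison with straight segments shows that they satisfy $J^0\le q$.

For $x,d\in E$ and $k\ge1$, let $\mathcal G(x,d,k)$ consist of those $J\in\mathcal X$ for which

$$J(x+td)-J(x)>t\,(q(x,d)-1/k)\quad\text{for some }t\in(0,1/k).$$

This set is open. It is also dense. Indeed, for $J\in\mathcal X$ and $\tau>0$, the function

$$J_\tau=\min\{J,\ J(x)-\tau+\ell(x,\cdot)\}$$

belongs to $\mathcal X$ and satisfies $J-\tau\le J_\tau\le J$. Near $x$ it equals the second entry of the minimum, so it lies in $\mathcal G(x,d,k)$ by (2.1).

Baire's theorem now gives $J\in\mathcal X$ with $J^0\ge q$ on a countable dense subset of $E\times E$. Since $J^0$ is upper semicontinuous and $q$ is continuous, $J^0\ge q$ everywhere. □

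## 3. Rigidity results on the whole space

The following result is purely algebraic and covers both bifunctions.

**Theorem 3.1.** *Let $X$ be a real vector space, let $p,r:X\times X\to\mathbb R$ be positively homogeneous in the second variable, and put*

$$\Phi(u,v)=p(u,v-u)+r(v,v-u).$$

*Then $\Phi$ satisfies (TI) on $X$ if and only if there are a quadratic form $Q(v)=\beta(v,v)$, with $\beta$ symmetric and bilinear, and a sublinear function $\psi$ such that*

$$\Phi(u,v)=Q(v)-Q(u)+\psi(v-u). \tag{3.1}$$

*In that case, for all $x,d\in X$ and $t\in\mathbb R$,*

$$p(x,d)+r(x,d)=2\beta(x,d)+\psi(d),\qquad r(x+td,d)=r(x,d)+tQ(d). \tag{3.2}$$

**Proof.** Clearly (3.1) implies (TI). Assume (TI).

*Step 1: restriction to a line.* Fix $x,d$ and put

$$a(t)=r(x+td,d),\qquad b(t)=p(x+td,d),\qquad \varphi(s,t)=\Phi(x+sd,x+td).$$

Then $\varphi(s,t)=(b(s)+a(t))(t-s)$ for $s\le t$.

Fix $t<\tau$. For $s<t$, the quantity

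$$\varphi(s,\tau)-\varphi(s,t)=(\tau-t)b(s)-s\big(a(\tau)-a(t)\big)+\tau a(\tau)-ta(t)$$

lies between $-\varphi(\tau,t)$ and $\varphi(t,\tau)$, by (TI). Dividing by $s$ and letting $s\to-\infty$, we obtain

$$\frac{a(\tau)-a(t)}{\tau-t}=\lim_{s\to-\infty}\frac{b(s)}s.$$

Thus $a$ is affine. Denote its slope by $\alpha(x,d)$.

Now fix $s<t$. For $\tau>t$, the quantity

$$\varphi(s,\tau)-\varphi(t,\tau)=(t-s)a(\tau)-\tau\big(b(t)-b(s)\big)+tb(t)-sb(s)$$

lies between $-\varphi(t,s)$ and $\varphi(s,t)$. Letting $\tau\to+\infty$ shows that $b$ is affine with the same slope. Hence, with $\gamma=p+r$,

$$\Phi(x+sd,x+td)=\alpha(x,d)(t^2-s^2)+\gamma(x,d)(t-s)\qquad(s\le t). \tag{3.3}$$

Applying (3.3) to $-d$ gives

$$\varphi(t,s)=\alpha(x,-d)(s^2-t^2)+\gamma(x,-d)(t-s)\qquad(s\le t).$$

Since $\varphi(s,t)+\varphi(t,s)\ge0$ and $s+t$ can be any real number, $\alpha(x,-d)=\alpha(x,d)$.

*Step 2: the quadratic part.* Put $Q(d)=\alpha(0,d)$. As $\lambda\to+\infty$, Step 1 gives

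$$\lambda^{-2}\Phi(0,\lambda d)\to Q(d),\qquad \lambda^{-2}\Phi(\lambda d,0)\to-Q(d).$$

In particular $Q(td)=t^2Q(d)$ for all real $t$. From

$$\Phi(0,\lambda v)-\Phi(0,\lambda u)\le\Phi(\lambda u,\lambda v)\le\Phi(\lambda u,0)+\Phi(0,\lambda v)$$

we deduce that $\lambda^{-2}\Phi(\lambda u,\lambda v)\to Q(v)-Q(u)$.

Apply (3.3) with $(\lambda x,\lambda d)$ in place of $(x,d)$, divide by $\lambda^2$, and pass to the limit. We find that $Q(x+td)-Q(x+sd)$, for $s\le t$, is a linear combination of $t^2-s^2$ and $t-s$. So $Q$ is a polynomial of degree at most two on every line.

By Lagrange interpolation, $(s,t)\mapsto Q(sx+ty)$ is then a polynomial. Being homogeneous of degree two, it is a quadratic form in $(s,t)$. Thus $Q$ satisfies the parallelogram law, and its polarization $\beta$ is symmetric and bilinear.

*Step 3: the remainder.* Put $\Psi(u,v)=\Phi(u,v)-Q(v)+Q(u)$ and $\psi(d)=\Psi(0,d)$. The bifunction $\Psi$ satisfies (TI) and a formula of type (3.3), and $\psi$ is positively homogeneous. By (TI),

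$$-\Psi(d+\tau x,d)\le\psi(d+\tau x)-\psi(d)\le\Psi(d,d+\tau x),$$

and both bounds tend to zero as $\tau\downarrow0$. Hence $\psi(x+td)/t\to\psi(d)$ as $t\to+\infty$. Moreover,

$$-\Psi(0,x)\le\Psi(x,x+td)-\psi(x+td)\le\Psi(x,0),$$

so $\Psi(x,x+td)/t\to\psi(d)$ as well.

For $t\ge0$, $\Psi(x,x+td)$ is a polynomial in $t$ vanishing at $0$. It must therefore equal $t\psi(d)$. This proves (3.1), and (TI) shows that $\psi$ is subadditive. Comparing (3.1) with (3.3) gives (3.2). □

We can now answer the question of [4, Section 5].

**Corollary 3.2.** *Consider arbitrary data on a real Banach space $E$.*

1. *$\Phi_1$ satisfies (TI) on $E$ if and only if there are a bounded symmetric linear $L:E\to E^*$ and a nonempty convex weak\* compact $C\subset E^*$ such that*
$$\Phi_1(u,v)=\tfrac12\langle Lv,v\rangle-\tfrac12\langle Lu,u\rangle+s(C,v-u).$$
2. *In that case $T(u)=Lu+C-\overline{\operatorname{co}}^{\,*}A(u)$ for all $u$, so $M$ is affine if it is single-valued. A point $u$ solves (EP) for $\Phi_1$ on $E$ if and only if $L$ is positive semidefinite and $0\in Lu+C$.*
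3. *$\Phi_2$ satisfies (TI) on $E$ if and only if $\overline{\operatorname{co}}^{\,*}M(u)$ is independent of $u$.*

**Proof.** Apply Theorem 3.1 with $p(u,d)=s(T(u),d)$ and $r(u,d)=-s(-A(u),d)$. Both are continuous in $d$. By (3.2) at $x=0$, $\psi$ is continuous, so $\psi=s(C,\cdot)$ for a set $C$ as stated. Then (3.2) shows that every $\beta(x,\cdot)$ is continuous. The operator defined by $\langle Lx,d\rangle=2\beta(x,d)$ is symmetric, hence bounded by the closed graph theorem. This proves (1).

The first identity in (3.2) is the asserted formula for $T(u)$, written with support functions. Furthermore,

$$\Phi_1(u,u+td)=\tfrac12t^2\langle Ld,d\rangle+t\,s(Lu+C,d)\qquad(t\ge0).$$

Letting $t\downarrow0$ and $t\to+\infty$ gives the description of the solutions.

For (3), take $p(u,d)=s(M(u),d)$ and $r=0$. Then (3.2) forces $Q=0$ and $p(u,\cdot)=\psi$. The converse is immediate. □

## 4. Enclosure results on the unit ball

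We begin with a lower bound that holds in every Banach space.

**Proposition 4.1.** *Consider an $\varepsilon$-enclosure of $N:B\to E^*$.*

1. *If $\Phi_1$ satisfies (TI) on $B$, then $\sigma(N)\le16\varepsilon$.*
2. *If $\Phi_2$ satisfies (TI) on $B$, then $\sup_{u\in B}\|N(u)-N(0)\|\le4\varepsilon$.*

**Proof.** Write $N(u)=a(u)+b(u)$ with $a(u)\in A(u)$ and $b(u)\in T(u)$. Then $A(u)\subset a(u)+\varepsilon B^*$ and $T(u)\subset b(u)+\varepsilon B^*$. Replacing these sets by $a$ and $b$ changes the two terms of $\Phi_1$ in opposite directions. Hence

$$|\Phi_1(u,v)-\langle a(v)+b(u),v-u\rangle|\le\varepsilon\|v-u\|. \tag{4.1}$$

Put $\tilde a=a-a(0)$ and $\tilde b=b-b(0)$. By (4.1), the inequality $\Phi_1(u,w)\le\Phi_1(u,0)+\Phi_1(0,w)$ yields

$$\Delta(u,w):=\langle\tilde b(u),w\rangle-\langle\tilde a(w),u\rangle\le4\varepsilon\qquad(u,w\in B). \tag{4.2}$$

The sum $\Delta(u,w)+\Delta(u,-w)=-\langle\tilde a(w)+\tilde a(-w),u\rangle$ is linear in $u$ and at most $8\varepsilon$. It is therefore at least $-8\varepsilon$, and so $\Delta\ge-12\varepsilon$. Since

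$$\langle N(u)-N(0),w\rangle-\langle N(w)-N(0),u\rangle=\Delta(u,w)-\Delta(w,u),$$

assertion (1) follows.

The bifunction $\Phi_2$ satisfies (4.1) with $a=0$ and $b=N$. Then (4.2) gives (2). □

The following converse is our main result. Since every separable Hilbert space is isometric to a closed subspace of $L^2(\Omega)$, we work in that setting.

**Theorem 4.2.** *Let $E$ be a closed subspace of $L^2(\Omega)$ and let $N:B\to E$ satisfy $\sigma=\sigma(N)<\infty$. Then $N$ has a $32\sigma$-enclosure with the following properties:*

1. *$h\equiv1$, $J$ is Lipschitz, $F$ is continuous, and $A$ has closed convex values;*
2. *$\Phi_1$ is Lipschitz on $B\times B$ and satisfies (TI) on $B$;*
3. *for all $u,v\in B$,*
$$\limsup_{t\downarrow0}t^{-1}\Phi_1(u,u+t(v-u))\le\langle N(u),v-u\rangle+30\sigma\|v-u\|.$$

*Consequently, every $N:B\to E$ satisfies*

$$\tfrac1{16}\,\sigma(N)\le\rho(N)\le32\,\sigma(N).$$

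**Proof.** A constant can be absorbed into $F$, so we assume $N(0)=0$. For each $v\in B$,

$$\sup_{u\in B}|\langle N(u),v\rangle|\le\sigma+\|N(v)\|.$$

Hence $N$ is bounded, by the uniform boundedness principle. Put $\Lambda(x)=\|x\|N(x/\|x\|)$ and $\Lambda(0)=0$. Then

$$|\langle\Lambda(x),y\rangle-\langle x,\Lambda(y)\rangle|\le\sigma\|x\|\|y\|\qquad(x,y\in E). \tag{4.3}$$

If $\sigma=0$, then $\Lambda$ is bounded, linear and symmetric, and $N=\Lambda$ on $B$. We take $A=\Lambda/2$, $F=-\Lambda/2$ and $J=0$. Otherwise we rescale so that $\sigma=1$.

*Step 1: a first enlargement.* Let $G$ be the convex hull of the graph of $N$ in $E\times E$. For $x\in B$, put

$$C(x)=\{\xi:(x,\xi)\in2G\}.$$

Since $(0,0)\in G$, we have $N(x)\in C(x)$. By convexity, $|\langle\xi,y\rangle-\langle x,N(y)\rangle|\le2$ for $\xi\in C(x)$ and $y\in B$. Since $\sigma=1$, this gives

$$C(x)\subset N(x)+3B. \tag{4.4}$$

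Let $x\ne x'$ belong to $B$. Put $t=\|x'-x\|$ and $e=(x'-x)/t$, and take $\xi\in C(x)$. The points $(x,\xi)$ and $(x'+e,N(x')+N(e))$ lie in $2G$. Their convex combination with weights $1/(1+t)$ and $t/(1+t)$ has first coordinate $x'$. Its second coordinate $\xi'$ therefore belongs to $C(x')$, and

$$\xi'-\xi-\Lambda(x'-x)=t\,(N(x')-\xi').$$

By (4.4),

$$C(x)+\Lambda(x'-x)\subset C(x')+3\|x'-x\|B. \tag{4.5}$$

*Step 2: passage to intersections of balls.* Define

$$S(x)=\bigcap_{\xi\in C(x)}(\xi+6B),\qquad P(x,d)=s(S(x),d).$$

By (4.4) and the relation $N(x)\in C(x)$,

$$N(x)+3B\subset S(x)\subset N(x)+6B. \tag{4.6}$$

With $x,x',t$ as above, take $\zeta\in S(x')$ and put $\eta=\zeta-\Lambda(x'-x)$. By (4.5), $\|\eta-\xi\|\le6+3t$ for every $\xi\in C(x)$. Hence $\eta'=(\eta+tN(x))/(1+t)$ satisfies

$$\|\eta'-\xi\|\le\frac{6+3t+3t}{1+t}=6\quad\text{for every }\xi\in C(x).$$

Thus $\eta'\in S(x)$, and $\|\eta-\eta'\|=t\|\eta'-N(x)\|\le6t$. We have proved that

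$$P(x',d)\le P(x,d)+\langle\Lambda(x'-x),d\rangle+6\|x'-x\|\|d\|. \tag{4.7}$$

Since $N$ is bounded, (4.7) also shows that $S$ is Lipschitz for the Hausdorff distance.

*Step 3: the triangle inequality.* On $B\times B$, put

$$\Psi(u,v)=\tfrac12\big(P(u,v-u)+P(v,v-u)\big),\qquad\Phi(u,v)=\Psi(u,v)+\omega(\|v-u\|),$$

where $\omega(t)=24t-4t^2$. Given $u,v,w\in B$, write $d=v-u$, $e=w-v$, and

$$a=\|d\|,\qquad b=\|e\|,\qquad c=\|d+e\|.$$

By sublinearity,

$$2\Psi(u,w)\le P(u,d)+P(u,e)+P(w,d)+P(w,e).$$

By (4.7),

$$P(u,e)\le P(v,e)+\langle\Lambda(-d),e\rangle+6ab,\qquad P(w,d)\le P(v,d)+\langle\Lambda(e),d\rangle+6ab.$$

The two terms involving $\Lambda$ may be large separately, but their sum is at most $ab$, by (4.3) applied to $-d$ and $e$. Therefore

$$\Psi(u,w)\le\Psi(u,v)+\Psi(v,w)+\tfrac{13}2ab.$$

On the other hand, since $c\le a+b$ and $a,b,c\le2$,

$$\omega(a)+\omega(b)-\omega(c)=(a+b-c)\big(24-4(a+b+c)\big)+8ab\ge8ab.$$

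It follows that $\Phi$ satisfies (TI) on $B$. It is Lipschitz on $B\times B$ by Step 2. For $u,u+d\in B$,

$$\lim_{t\downarrow0}t^{-1}\Phi(u,u+td)=P(u,d)+24\|d\|\le\langle N(u),d\rangle+30\|d\|.$$

*Step 4: construction of the data.* We have $\Phi(u,v)=p(u,v-u)+r(v,v-u)$, where

$$p(u,d)=\tfrac12P(u,d)+27\|d\|+4\langle u,d\rangle,\qquad r(v,d)=\tfrac12P(v,d)-3\|d\|-4\langle v,d\rangle.$$

Lemma 2.2 gives closed convex sets $W(v)$ with $s(W(v),d)=6\|d\|-P(v,d)$. By (4.6), $0\in W(v)+N(v)\subset3B$. For $v\in B$, define

$$A(v)=-\tfrac12W(v)-4v.$$

Then $r(v,d)=\inf_{z\in A(v)}\langle z,d\rangle$, and

$$\tfrac12N(v)-4v\in A(v)\subset\tfrac12N(v)-4v+\tfrac32B. \tag{4.8}$$

Let $\pi:E\to B$ be the metric projection, and extend $A$ to $E$ by $A(x)=A(\pi x)$.

By Michael's theorem [19], a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Let $\zeta:B\to E$ be such a selection of $S$. The function

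$$q(x,d)=\tfrac12\big(P(\pi x,d)-\langle\zeta(\pi x),d\rangle\big)+27\|d\|$$

satisfies the hypotheses of Lemma 2.3 with $c_1=27$ and $c_2=33$. Take the resulting $J$ and extend it to $L^2(\Omega)$ by composition with the orthogonal projection onto $E$. Then $J^0(ix;id)=q(x,d)$.

Finally, put $h\equiv1$ and $Fx=-\frac12\zeta(\pi x)-4x$. For $u\in B$ we obtain $s(T(u),d)=p(u,d)$, and so $\Phi_1=\Phi$ on $B\times B$. By (4.6),

$$\tfrac12N(u)+4u\in T(u)\subset\tfrac12N(u)+4u+30B. \tag{4.9}$$

Adding (4.8) and (4.9) shows that the data are a $32$-enclosure of $N$. Step 3 gives properties (2) and (3). The last assertion follows from this construction and Proposition 4.1. □

The enclosure satisfies all the hypotheses of Theorem 2.1, and the resulting points carry information about $N$ itself.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, for every $\varepsilon>0$ there is $u^*\in B$ such that*

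$$\langle N(u^*),v-u^*\rangle\ge-(30\sigma(N)+\varepsilon)\|v-u^*\|\quad\text{for all }v\in B.$$

**Proof.** Apply Theorem 2.1 to $\Phi_1$ on $B$. Test its conclusion at $u^*+t(v-u^*)$, divide by $t$, and use property (3). □

For superposition operators, the least width can be read from the scalar nonlinearity.

**Corollary 4.4.** *Let $f:\mathbb R\to\mathbb R$ be Borel, with $f(0)=0$ and $|f(s)|\le c(1+|s|)$. Let $N(u)=f\circ u$ on the unit ball of $L^2(0,1)$, and put*

$$k(f)=\sup_{s,t\in\mathbb R}\frac{|tf(s)-sf(t)|}{1+s^2+t^2}.$$

*Then $k(f)/16\le\rho(N)\le96\,k(f)$.*

**Proof.** Integration gives $\sigma(N)\le3k(f)$. Taking $u=s\mathbf 1_I$ and $v=t\mathbf 1_I$, where $|I|=(1+s^2+t^2)^{-1}$, gives $\sigma(N)\ge k(f)$. Apply Theorem 4.2. □

## 5. Sharp lower bounds for nonlinear operators

It remains to compare the symmetry defect with the distance to symmetric affine maps. Apart from its constants and formulation, the next estimate is known from the theory of twisted sums; see [14, Theorem 2.2] and [11,13,15]. We give a direct version of the doubling argument.

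**Lemma 5.1.** *If $E$ is a Euclidean space of dimension $n$ and $N:B\to E$ is arbitrary, then*

$$\nu(N)\le(43+5\log_2n)\,\sigma(N).$$

**Proof.** As in Theorem 4.2, we may assume that $N(0)=0$, $\sigma(N)=1$ and $N$ is bounded. Any two points $(x,\xi)$ and $(y,\eta)$ of the compact closure of its graph satisfy $|\langle\xi,y\rangle-\langle\eta,x\rangle|\le1$. Choose a Borel selection $N'$ of this closure, for example the lexicographic minimum, and put

$$\Lambda(x)=\tfrac12\|x\|\big(N'(x/\|x\|)-N'(-x/\|x\|)\big),\qquad\Lambda(0)=0.$$

The map $\Lambda$ is Borel, satisfies $\Lambda(tx)=t\Lambda(x)$ for real $t$, and obeys (4.3) with $\sigma=1$. For $x,y\in B$, both $\langle N(x),y\rangle$ and $\langle\Lambda(x),y\rangle$ are within $1$ of $\langle x,N(y)\rangle$. Hence $\|N-\Lambda\|\le2$ on $B$.

Let $\mu$ and $\mu'$ be the uniform distances on $B$ from $\Lambda$ to the symmetric linear maps and to all linear maps, respectively. Subtracting a best symmetric approximation from $\Lambda$ preserves (4.3). So we may assume $\|\Lambda(x)\|\le\mu\|x\|$, and we must show that $\mu\le41+5\log_2n$. If $L$ is within $\mu'$ of $\Lambda$, then (4.3) shows that $L^{\mathsf T}$ is within $\mu'+1$ of $\Lambda$. Thus $\mu\le\mu'+\frac12$.

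*Duality.* For $Z\in\operatorname{co}\{x\otimes y:\|x\|=\|y\|=1\}$, let $\phi(Z)$ be the supremum of $\mathbb E\langle\Lambda(X),Y\rangle$ over finitely valued pairs of random unit vectors with $\mathbb E(X\otimes Y)=Z$. The function $\phi$ is finite and concave, and $0$ is interior to its domain. A supergradient at $0$ gives a linear map $L$ with

$$\langle\Lambda(x)-Lx,y\rangle\le\phi(0)\quad\text{for all unit }x,y.$$

Hence $\mu'\le\phi(0)$.

*Doubling.* Fix a pair as above with $\mathbb E(X\otimes Y)=0$. Let $(X_j,Y_j)$ be independent copies, and let $g_j$ be standard Gaussian variables, independent of each other and of the copies. Put

$$U_k=2^{-k/2}\sum_{j\le2^k}g_jX_j,\qquad V_k=2^{-k/2}\sum_{j\le2^k}g_jY_j,\qquad\alpha_k=\mathbb E\langle\Lambda(U_k),V_k\rangle.$$

Then $\mathbb E\|U_k\|^2=\mathbb E\|V_k\|^2=1$ and $\alpha_0=\mathbb E\langle\Lambda(X),Y\rangle$.

Suppose that $\mathbb E\|U'\|^2\le1$ and $\mathbb E(U'\mid U_k,V_k)=0$. Then $\mathbb E\langle U',\Lambda(V_k)\rangle=0$ and $\mathbb E\|U_k+U'\|^2\le2$. Two applications of (4.3) give

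$$\big|\mathbb E\langle\Lambda(U_k+U'),V_k\rangle-\alpha_k\big|\le\sqrt2+1<\tfrac52. \tag{5.1}$$

If $U'$ is an independent copy of $U_k$, homogeneity and symmetry show that the expectation in (5.1) equals $\alpha_{k+1}$. Hence $\alpha_0\le\alpha_k+\frac52k$.

*Termination.* Let $k$ be the least integer with $2^k\ge64n$. The random tensor $Z=2^{-k}\sum_{j\le2^k}X_j\otimes Y_j$ has mean square Hilbert–Schmidt norm $2^{-k}$. Its singular value decomposition $Z=\sum_l\lambda_l\,e_l\otimes f_l$ therefore satisfies

$$\mathbb E\sum_l\lambda_l\le\sqrt{n2^{-k}}\le\tfrac18.$$

With new independent standard Gaussian variables $g'_l$, put

$$U'=\sum_l\sqrt{\lambda_l}\,g_l'e_l,\qquad V'=-\sum_l\sqrt{\lambda_l}\,g_l'f_l.$$

Both vectors have mean square norm at most $1/8$. Conditionally on the pairs $(X_j,Y_j)$, the vectors $U_k+U'$ and $V_k+V'$ are centered and jointly Gaussian, with cross covariance $Z-Z=0$. They are thus conditionally independent, and

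$$\mathbb E\langle\Lambda(U_k+U'),V_k+V'\rangle=0.$$

By (5.1) and the Cauchy–Schwarz inequality,

$$\alpha_k\le\tfrac52+\big|\mathbb E\langle\Lambda(U_k+U'),V'\rangle\big|\le\tfrac52+\mu\sqrt{2/8}=\tfrac52+\tfrac\mu2.$$

Altogether, $\mu\le\frac12+\frac52(k+1)+\frac\mu2$. Since $k<7+\log_2n$, we obtain $\mu\le41+5\log_2n$. □

We can now say how thin a nonlinear quasi-hemivariational inequality satisfying (TI) can be.

**Theorem 5.2.** *Let $E$ be a closed subspace of $L^2(\Omega)$, and put*

$$\kappa(E)=\inf\{\rho(N):\ N:B\to E,\ \nu(N)\ge1\}.$$

1. *If $\dim E=n$ with $2\le n<\infty$, then*
$$\frac1{16(43+5\log_2n)}\le\kappa(E)\le\frac{148}{\ln n}.$$
2. *If $\dim E=\infty$, then $\kappa(E)=0$.*

*For $n\ge536$ and in infinite dimension, the upper bounds are obtained with operators that are Lipschitz and strongly monotone with absolute constants.*

**Proof.** The lower bound follows from Proposition 4.1 and Lemma 5.1.

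For the upper bounds we use Theorem 4.2. Since $\sigma$ and $\nu$ are invariant under linear isometries, we may take $E$ to be either $L^2(0,1)$ or its subspace of functions constant on $n$ equal intervals $I_1,\dots,I_n$. In the first case $n\ge2$ is a free parameter. Put $\theta=2\pi/\ln n$ and

$$f(s)=s\big(2+\cos(\theta\ln|s|)\big),\qquad f(0)=0,\qquad N(u)=f\circ u.$$

Then $N$ maps $E$ into itself. Since $\tau|\ln\tau|\le1/e$ on $(0,1]$, for $st\ne0$ we have

$$|tf(s)-sf(t)|\le\theta\,|st|\,\big|\ln|s/t|\big|\le\frac\theta e\,(s^2+t^2),$$

and the left side vanishes when $st=0$. Therefore $\sigma(N)\le2\theta/e$, and

$$\rho(N)\le\frac{128\pi}{e\ln n}<\frac{148}{\ln n}.$$

The functions $e_j=\sqrt n\,\mathbf 1_{I_j}$ are orthonormal. We have $N(u)=u$ on the family $\{\pm e_j\}$, and $N(u)=3u$ on the family $\{n^{-1/2}\sum_j\pm e_j\}$. For any affine map $u\mapsto c+Lu$, the average of $\langle c+Lu,u\rangle$ over either family is the same number $\tau=n^{-1}\sum_j\langle Le_j,e_j\rangle$. Hence

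$$\sup_{u\in B}\|N(u)-c-Lu\|\ge\max\{|1-\tau|,|3-\tau|\}\ge1.$$

Since also $\|N(u)-2u\|\le1$ on $B$, we have $\nu(N)=1$. This proves (1). Letting $n\to\infty$ with $E=L^2(0,1)$ proves (2).

Finally, $n\ge536$ implies $\theta\le1$, and then $2-\sqrt2\le f'\le2+\sqrt2$ away from the origin. This gives the last assertion. □

We close with the scope of these results. The lower bounds concern (TI) and do not extend to the weaker hypothesis of [5]. For instance, if $A$ is the derivative of a differentiable convex function $g$ and $F=J=0$, then $\Phi_1(u,v)\ge g(v)-g(u)$, so $\Phi_1$ is cyclically antimonotone with no enlargement at all. The functional $J$ in Theorem 4.2 is obtained by Baire's theorem and is not claimed to be an integral functional. The construction uses Hilbert geometry, in particular through Lemma 2.2, and we do not know which other Banach spaces admit an estimate $\rho(N)\le C\sigma(N)$.

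## References

[1] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[2] W. Oettli, M. Théra, Equivalents of Ekeland's principle, Bull. Austral. Math. Soc. 48 (1993) 385–392.

[3] M. Bianchi, G. Kassay, R. Pini, Existence of equilibria via Ekeland's principle, J. Math. Anal. Appl. 305 (2005) 502–512.

[4] B. Alleche, V.D. Rădulescu, The Ekeland variational principle for equilibrium problems revisited and applications, Nonlinear Anal. Real World Appl. 23 (2015) 17–25.

[5] M. Castellani, M. Giuli, Ekeland's principle for cyclically antimonotone equilibrium problems, Nonlinear Anal. Real World Appl. 32 (2016) 213–228.

[6] J. Cotrina, M. Théra, J. Zúñiga, An existence result for quasi-equilibrium problems via Ekeland's variational principle, J. Optim. Theory Appl. 187 (2020) 336–355.

[7] M.R. Alfuraidan, M.A. Khamsi, Graphical Ekeland's principle for equilibrium problems, Proc. Amer. Math. Soc. Ser. B 9 (2022) 33–40.

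[8] T.Q. Bao, C. Gutiérrez, Ekeland variational principles for vector equilibrium problems, Optimization (2024).

[9] S. Haruki, A property of quadratic polynomials, Amer. Math. Monthly 86 (1979) 577–579.

[10] J. Aczél, A mean value property of the derivative of quadratic polynomials—without mean values and derivatives, Math. Mag. 58 (1985) 42–45.

[11] P. Enflo, J. Lindenstrauss, G. Pisier, On the "three space problem", Math. Scand. 36 (1975) 199–210.

[12] N.J. Kalton, N.T. Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979) 1–30.

[13] Y.A. Brudnyi, N.J. Kalton, Polynomial approximation on convex subsets of $\mathbb R^n$, Constr. Approx. 16 (2000) 161–199.

[14] N.J. Kalton, A remark on quasi-isometries, Proc. Amer. Math. Soc. 131 (2003) 1225–1231.

[15] J. Cuesta, (Co-)type and the linear stability of Wigner's symmetry theorem, arXiv:1907.05733 (2019).

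[16] M.V. Balashov, E.S. Polovinkin, $M$-strongly convex subsets and their generating sets, Sb. Math. 191 (2000) 25–60.

[17] J.M. Borwein, W.B. Moors, X. Wang, Generalized subdifferentials: a Baire categorical approach, Trans. Amer. Math. Soc. 353 (2001) 3875–3893.

[18] F.H. Clarke, Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.

[19] E. Michael, Continuous selections. I, Ann. of Math. 63 (1956) 361–382.
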